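\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\congest}{\textsc{Congest}}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\tO}{\tilde O}

\title{One-Sided Listing of $K_p$, $p\ge4$, with Sublinear Bandwidth\\
Takes Exactly Three Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can list its cliques of size $p$ while sending $n^{1-2/p+o(1)}$
bits over each edge, even deterministically [Censor-Hillel, Leitersdorf,
and Vulakh, PODC 2022], and this amount is essentially optimal. We ask how
few rounds these bits can be packed into.

For every constant $p\ge4$, we prove that two rounds are no better than
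one. A two-round algorithm that is deterministic, or randomized with
one-sided error, needs messages of $\Omega(n)$ bits even to detect a
$p$-clique. The previous bounds were $\tilde\Omega(n^{1-2/p})$ for listing
and $\tilde\Omega(\sqrt n)$ for detection. The number two is best possible:
with shared randomness and one-sided error, we list all $p$-cliques in three
rounds with messages of $\tO(n^{1-1/(5p)})$ bits, and in $O(k)$ rounds with
messages of $\tO(n^{1-2/p+14/k})$ bits for any $k\le\log n$.
\end{abstract}

\section{Introduction}

In the clique listing problem, every copy of the $p$-clique $K_p$ in an
$n$-vertex network must be output by some vertex. In the \congest{} model,
where messages have $O(\log n)$ bits, the problem is well understood.
Censor-Hillel, Leitersdorf, and Vulakh~\cite{CLV} solved it
deterministically in $n^{1-2/p+o(1)}$ rounds, nearly matching the randomized
algorithms of~\cite{CPSZ,CCGL}. Chang, Huang, and Su~\cite{CHS} then reduced
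the $n^{o(1)}$ factor to a polylogarithmic one. By the lower bounds
of~\cite{ILG,PRS,FGKO}, the number of bits per edge cannot be improved by
more than polylogarithmic factors.

These results do not say how much \emph{interaction} the problem requires.
The algorithm of~\cite{CLV} is highly sequential: it recurses on expander
decompositions, and inside each cluster it passes the state of a streaming
algorithm through polynomially many steps. At the other extreme, one round
suffices if each vertex sends its $n$-bit adjacency vector to its neighbors.
The lower bounds cited above only constrain the product of the number of
rounds and the \emph{bandwidth}, which is the number of bits in a message.
As far as they can tell, two rounds of bandwidth $n^{1-2/p}$ might be enough.

\begin{tcolorbox}
How many rounds does clique listing need before its bandwidth can drop below
$n$, and how many before it can approach $n^{1-2/p}$?
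\end{tcolorbox}

Our main result is that for $p\ge4$ a second round does not help. It applies
to algorithms with \emph{one-sided error}, which may miss a clique but never
report one that does not exist. These include all deterministic algorithms.

\begin{theorem}\label{thm:lower}
For every constant $p\ge4$, any two-round algorithm with one-sided error
that detects or lists $K_p$ with constant success probability has bandwidth
$\Omega(n)$, even with shared randomness.
\end{theorem}

The bandwidth in Theorem~\ref{thm:lower} is tight up to a constant factor.
The number of rounds is tight as well, however large the clique is.

\begin{theorem}\label{thm:three}
For every constant $p\ge4$, there is a three-round algorithm with shared
randomness and one-sided error that lists all copies of $K_p$ with high
probability and has bandwidth $\tO(n^{1-1/(5p)})$.
\end{theorem}

Together with~\cite{FGKO}, this shows that three rounds save a factor of
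$n^{\Theta(1/p)}$. With more rounds, the exponent converges to the optimal
one.

\begin{theorem}\label{thm:many}
For every constant $p\ge4$ and every integer $1\le k\le\log n$, there is an
$O(k)$-round algorithm with shared randomness and one-sided error that lists
all copies of $K_p$ with high probability and has bandwidth
$\tO(n^{1-2/p+14/k})$.
\end{theorem}

Thus, for $p\ge4$, one-sided error, and shared randomness, bandwidth
$n^{1-2/p+o(1)}$ is unattainable in two rounds, and is attainable in any
number of rounds that tends to infinity. We do not determine whether a
constant number of rounds attains it. We also leave open whether
Theorem~\ref{thm:lower} holds for two-sided error, and whether the two
algorithms can be made deterministic.

\subsection{Background and Challenges}

A triangle that crosses a cut has two vertices on one side, and these two
vertices know all of its edges. A larger clique can have an edge strictly
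inside each side. This is why the algorithms for $p\ge4$
in~\cite{EFFKO,CGL,CCGL,CLV} bring outside edges into a cluster, and why
\cite{CLV} needs split partition trees. It costs those algorithms
essentially nothing in total communication. Theorem~\ref{thm:lower} shows
that it has a cost in rounds.

\paragraph{Limits of previous lower bound techniques.}
The argument of~\cite{ILG,PRS,FGKO} counts the edges that a vertex must
learn in order to output many cliques. The argument of Czumaj and
Konrad~\cite{CK} reduces from two-party set disjointness and gives
$\tilde\Omega(\sqrt n)$ bits per edge for detection. Neither is sensitive to
the number of rounds, so neither can substantially exceed $n^{1-2/p}$. For
$p=4$, our hard instance has a cut of four edges and is trivial for two
players who each control one side. Its difficulty lies in the time that each
side needs in order to find its own relevant edge.

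\paragraph{Challenges in using few rounds.}
The algorithms in~\cite{CCGL,CLV} rely on expander decomposition and
expander routing. An expander may have logarithmic diameter, so these tools
are not directly available in a constant number of rounds. In a three-round
algorithm, moreover, an edge that travels three hops must leave its endpoint
before that endpoint has learned anything about the network.

\subsection{Our Approach}

\paragraph{Hiding two edges at once.}
For $p=4$, take two dense random bipartite graphs on random sets of
identifiers, choose an edge in each, and complete the two edges to a clique.
Let $uv$ be one of them. In the first round, $v$ cannot tell which of its
neighbors lie across the cut, so its message to $u$ looks like the message
of any other neighbor. In the second round, $u$ may know which edges cross
the cut, but it does not know which of its $\Omega(n)$ other neighbors is
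$v$. Short messages commit $u$ to only a few of its edges. We can therefore
delete $uv$ and rewire $u$ and $v$ without changing any message that leaves
their side. The same holds for the other side, so no vertex can be sure that
the clique exists.

\paragraph{What the third round buys.}
After one round, a vertex can estimate the number of common neighbors of any
two of its neighbors. After two rounds, it can single out a small set of
unusual incident edges, which it broadcasts in the third. A clique all of
whose edges are unusual is listed by its own vertices. We show that a single
ordinary edge $uv$ guarantees many paths of length two or three from every
other vertex of the clique to many neighbors of $u$. Oblivious random
forwarding then delivers the whole clique to one of these neighbors.

\paragraph{Replacing the expander decomposition.}
Suppose that each vertex is responsible for a random $n^{-1/p}$ fraction of
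the identifiers. A vertex $v$ then needs about $n^{1-1/p}$ helpers to cover
all cliques through $v$, whereas an edge needs only about $n^{1-2/p}$. We
look at the two-step random walk from $v$. Either it spreads over enough
vertices to provide the helpers of $v$, or it is concentrated, in which case
$v$ and a typical neighbor can both reach enough helpers for their edge. The
remaining edges of a clique travel to the helpers by short random walks.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} proves
the lower bound. Sections~\ref{sec:three} and~\ref{sec:many} prove
Theorems~\ref{thm:three} and~\ref{thm:many}, and can be read independently.

\subsection{Further Related Work}

\textbf{Lower bounds for few rounds.}
The closest lower bounds concern triangles. Abboud, Censor-Hillel, Khoury,
and Lenzen~\cite{ACKL} and Fischer, Gonen, Kuhn, and Oshman~\cite{FGKO}
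proved bandwidth lower bounds that are at least linear in the maximum degree
for one-round triangle detection. Assadi and Sundaresan~\cite{AS} proved
that triangle detection takes $\Omega(\log\log n)$ rounds in \congest{}, and
a recent preprint~\cite{Pre} gives a nearly logarithmic bound. We take
from~\cite{ACKL} the idea of fooling a vertex with a locally modified graph,
and from~\cite{FGKO,AS} the idea of hiding a relevant neighbor among random
ones. We know of no earlier linear bandwidth lower bound for clique detection
or listing that allows two rounds, different messages to different
neighbors, and output by any vertex.

\textbf{Listing algorithms.}
Making a vertex responsible for a subset of the identifiers goes back to
Dolev, Lenzen, and Peled~\cite{DLP}, and random subsets appear
in~\cite{ILG,PRS}. Izumi and Le Gall~\cite{ILG} use a random sample to
recognize pairs with few common neighbors, and observe that few vertices see
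many such pairs. Section~\ref{sec:three} starts from this idea.
Section~\ref{sec:many} follows~\cite{CCGL,CLV} in treating some vertices of
a clique as local, in handling a few exceptional neighbors by exhaustive
search, and in deferring vertices that have too many of them.
See~\cite{Survey} for a survey.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.}
The network is a graph $G$ on the vertex set $[n]$, where $n$ is
sufficiently large. We write $N(v)$ for the neighborhood of $v$. The
\emph{codegree} of $v$ and $w$ is $|N(v)\cap N(w)|$, also when $v=w$. Hidden
constants may depend on $p$, and $\tO$ and $\tilde\Omega$ hide
polylogarithmic factors. Initially, a vertex knows $n$, its identifier, the
identifiers of its neighbors, and a shared random string. In each round of
an algorithm with bandwidth $b$, every vertex sends a separate $b$-bit
message to each neighbor.

\begin{definition}[One-Sided Error]
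A $K_p$ detection algorithm has \emph{one-sided error} if no vertex ever
rejects on a $K_p$-free graph. It \emph{succeeds} on a graph containing
$K_p$ if some vertex rejects. A listing algorithm has one-sided error if it
only ever outputs copies of $K_p$, and it succeeds if it outputs all of them.
\end{definition}

A listing algorithm yields a detection algorithm in which a vertex rejects
whenever it outputs a clique. In our algorithms, vertices forward only true
edges and output only cliques all of whose edges they know, so the error is
one-sided. We bound message lengths with high probability (w.h.p.), and a
message that exceeds its bound is dropped. Throughout, $L=C\log n$ for a
sufficiently large constant $C$. We use the Chernoff bound in the following
form, together with union bounds over polynomially many events.

\begin{lemma}[Chernoff Bound]\label{lem:chernoff}
Let $Z$ be a sum of independent random variables with values in $[0,M]$, and
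let $\nu\ge\max\{\mathbb{E}Z,ML\}$. Then $|Z-\mathbb{E}Z|<\nu/2$ except with
probability at most $2e^{-L/10}$.
\end{lemma}

\begin{lemma}[Exhaustive Search]\label{lem:search}
If each vertex $v$ holds a set $S_v$ of at most $B$ vertices, then it can
learn all edges between $S_v$ and $N(v)$ in two rounds with bandwidth
$O(B\log n)$. In particular, all cliques that contain a vertex of degree at
most $B$ can be listed within these bounds.
\end{lemma}
\begin{proof}
Vertex $v$ sends $S_v$ to each neighbor $u$, which replies with
$S_v\cap N(u)$. For the second claim, take $S_v=N(v)$ if $\deg(v)\le B$.
\end{proof}

\section{Two Rounds Require Bandwidth
\texorpdfstring{$\Omega(n)$}{Omega(n)}}\label{sec:lower}

We prove the following quantitative form of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:quant}
Let $p\ge4$ be a constant and let $1\le b\le n$. For every two-round $K_p$
detection algorithm with one-sided error and bandwidth $b$, there is a
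connected $n$-vertex graph containing $K_p$ on which it succeeds with
probability $O(\sqrt{b/n})$. This holds even if the error is only required
to be one-sided on connected graphs.
\end{theorem}

\subsection{Two Properties of Short Messages}

We need two facts of a standard kind. The first says that a short
description of a random set guarantees the presence of few elements. Given a
function $F$ on the subsets of a set $Q$, call $j$ \emph{essential for $S$
under $F$} if $j$ belongs to every $S'$ with $F(S')=F(S)$.

\begin{lemma}\label{lem:essential}
If $F:2^Q\to\{0,1\}^\ell$ and $S\subseteq Q$ is uniformly random, then the
expected number of elements that are essential for $S$ is at most $\ell$.
\end{lemma}
\begin{proof}
If all sets with a given value of $F$ share $t$ elements, then this value
has probability at most $2^{-t}$. Hence the expectation is at most the
entropy of $F(S)$.
\end{proof}

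The second says that inserting a few random elements into a random set
hardly changes the distribution of a short description.

\begin{lemma}\label{lem:insert}
Let $t\ge1$ be a constant, let $|Q|\ge t$, and let $f:2^Q\to\{0,1\}^b$. For
$T\subseteq Q$, let $\delta(T)$ be the total variation distance between
$f(X)$ and $f(X\cup T)$, where $X$ is a uniformly random subset of
$Q\setminus T$. If $T$ is a uniformly random $t$-element subset of $Q$, then
$\mathbb{E}\,\delta(T)=O(\sqrt{b/|Q|})$.
\end{lemma}
\begin{proof}
Let $Y\subseteq Q$ be uniformly random, and let $I(T)$ be the mutual
information between $f(Y)$ and $Y\cap T$. For disjoint sets $T_i$, the
variables $Y\cap T_i$ are independent, so $\sum_i I(T_i)\le b$. Averaging
over a random family of $\lfloor|Q|/t\rfloor$ disjoint $t$-element sets
gives $\mathbb{E}\,I(T)=O(b/|Q|)$.

The quantity $I(T)$ is the average, over the $2^t$ values of $Y\cap T$, of
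the Kullback--Leibler divergence of the conditional law of $f(Y)$ from its
unconditional law. The laws of $f(X)$ and $f(X\cup T)$ are two of these
conditional laws. By Pinsker's inequality, each is within distance
$\sqrt{2^tI(T)}$ of the law of $f(Y)$. The triangle inequality and the
concavity of the square root complete the proof.
\end{proof}

\subsection{The Hard Instance}

\begin{definition}[Hard Distribution]\label{def:hard}
Let $h=\lceil p/2\rceil$. Partition $[n]$ uniformly at random into classes
$V_1,\dots,V_{2h}$ of fixed sizes that differ by at most one. Choose
$s_i\in V_i$ uniformly for each $i\le p$, and let $K=\{s_1,\dots,s_p\}$.
These choices form the \emph{layout}. The graph $G$ contains all pairs
inside $K$. For each $i\le h$, every other pair in $V_{2i-1}\times V_{2i}$
is an edge independently with probability $1/2$. There are no further edges.
We call $V_{2i-1}$ and $V_{2i}$ \emph{partners}, and their union
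\emph{gadget $i$}.
\end{definition}

Fix a deterministic two-round algorithm with bandwidth $b$. Its messages are
functions of the sender's view, and we extend these functions arbitrarily to
views that never occur.

\begin{definition}[Invisible Alteration]
For $i\in\{1,2\}$, an \emph{alteration} of gadget $i$ is a graph that
differs from $G$ only on pairs in $V_{2i-1}\times V_{2i}$ and does not
contain the edge $s_{2i-1}s_{2i}$. It is \emph{invisible} if every vertex
outside gadget $i$ receives the same messages in it as in $G$.
\end{definition}

Every alteration is $K_p$-free. Indeed, the neighbors of a vertex outside
$K$ lie in a single class, which is an independent set, and $K$ itself is no
longer a clique.

We first consider gadget 1 from the side of $s_1$. Write $u=s_1$, $v=s_2$,
and $W=K\setminus\{u,v\}$. Let $g_j(S)$ be the message that a vertex $j$
with neighborhood $S\ni u$ sends to $u$ in the first round, and define
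\[
    x_j=g_j\bigl(N(j)\cup\{u\}\bigr)\qquad\text{for } j\in V_2\cup W.
\]
This is what $j$ would send if it were adjacent to $u$. Let $y$ be any
vector of messages indexed by $V_2\cup W$, and let $S\subseteq V_2$. Suppose
that $u$ has neighborhood $S\cup W$ and receives $y_j$ from each neighbor
$j$ in the first round. Let $F_y(S)$ consist of all messages that $u$ then
sends to $W$ in the two rounds, and of one bit that tells whether $S$ is
empty. Its length is $\ell=2(p-2)b+1$. The function $F_y$ depends on $u$,
$V_2$, $W$, and $y$, but not on which vertex of $V_2$ is $v$.

\begin{lemma}\label{lem:hidden}
The probability that $v$ is essential for $S_u=N(u)\cap V_2$ under $F_x$ is
$O(\sqrt{b/n})$.
\end{lemma}
\begin{proof}
We remove the influence of the edges between $v$ and $W$ on the first round.
Define
\[
    x'_v=g_v(N(v)\setminus W),\qquad
    x'_w=g_w(N(w)\setminus\{v\})\quad\text{for } w\in W,
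\]
and $x'_j=x_j$ for $j\in V_2\setminus\{v\}$.

\paragraph{Replacing $x$ by $x'$.}
Given the layout, the set $S_u$ and the sets $N(j)\cup\{u\}$ for
$j\in V_2\cup W$ depend on disjoint collections of random pairs, so they are
mutually independent. Hence, given the layout, the total variation distance
between $(S_u,x)$ and $(S_u,x')$ is at most the sum, over
$j\in W\cup\{v\}$, of the distances between $x_j$ and $x'_j$. We bound the
expectation of each term over the layout by Lemma~\ref{lem:insert}.
\begin{itemize}
\item For $j=v$, take $Q=(V_1\setminus\{u\})\cup W$, $T=W$, and
$f(X)=g_v(X\cup\{u\})$. Conditioned on $u$, $v$, and $Q$, the function $f$
is fixed and $T$ is a uniformly random $(p-2)$-element subset of $Q$.
\item For $j=w\in W$, let $V'$ be the partner of the class of $w$. Take
$Q=(V'\setminus K)\cup\{v\}$, $T=\{v\}$, and
$f(X)=g_w(X\cup(K\setminus\{v,w\}))$. Conditioned on $Q$ and on all $s_i$
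with $i\ne2$, the function $f$ is fixed and $v$ is uniform in $Q$.
\end{itemize}
In both cases $|Q|=\Theta(n)$, and given the layout, $x_j$ is distributed as
$f(X\cup T)$ and $x'_j$ as $f(X)$. Replacing $x$ by $x'$ therefore changes
the probability in question by $O(\sqrt{b/n})$.

\paragraph{Bounding the probability under $x'$.}
Condition on the whole layout except for the choice of $v$ in $V_2$. The
coordinates of $x'$ are independent given $v$. For every $j\in V_2$,
including $j=v$, the message $x'_j$ is $g_j$ applied to the union of $\{u\}$
and a uniformly random subset of $V_1\setminus\{u\}$. For $w\in W$, the law
of $x'_w$ does not involve $v$ either. Thus $x'$ is independent of $v$.

Condition on $x'$ too. Then $v$ is uniform in $V_2$, and $S_u$ is uniform
among the subsets of $V_2$ that contain $v$. For a uniformly random
$S\subseteq V_2$, Lemma~\ref{lem:essential} bounds the probability by
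\[
    \frac1{|V_2|}\sum_{j\in V_2}
    \Pr[\,j\text{ is essential for $S$ under }F_{x'}\mid j\in S\,]
    \le\frac{2\ell}{|V_2|}=O(b/n).\qedhere
\]
\end{proof}

In $G$, the vertices $u$ and $v$ exchange messages, so what they send to $W$
may be correlated. The next proof never has to analyze this correlation:
once the edge $uv$ is gone, the two vertices can be rewired separately.

\begin{lemma}\label{lem:alter}
For each $i\in\{1,2\}$, with probability $1-O(\sqrt{b/n})$ the graph $G$ is
connected and has a connected invisible alteration of gadget $i$.
\end{lemma}
\begin{proof}
We treat $i=1$. Since $p\ge4$, the same argument applies to $i=2$. By
Lemma~\ref{lem:hidden}, except with probability $O(\sqrt{b/n})$ there is a
set $S'_u\subseteq V_2\setminus\{v\}$ with $F_x(S'_u)=F_x(S_u)$. Exchanging
the roles of $u$ and $v$, we similarly obtain a set
$S'_v\subseteq V_1\setminus\{u\}$. Let $G'$ be obtained from $G$ by giving
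$u$ the neighborhood $S'_u\cup W$ and $v$ the neighborhood $S'_v\cup W$.
This is an alteration.

Consider the first-round messages to $u$ in $G'$. A vertex $j\in S'_u$ is
different from $v$, so none of its pairs with $V_1\setminus\{u\}$ has
changed. Its neighborhood in $G'$ is therefore $N(j)\cup\{u\}$, and it sends
$x_j$. A vertex $w\in W$ has the same neighborhood as in $G$, and it sends
$x_w$. Hence the messages from $u$ to $W$ are given by $F_x(S'_u)$ in $G'$
and by $F_x(S_u)$ in $G$, and these are equal. The same holds for the
messages from $v$ to $W$. All edges that leave gadget 1 join $\{u,v\}$ to
$W$, and no vertex outside the gadget has changed its neighborhood. By
induction over the two rounds, $G'$ is invisible.

Finally, except with probability $2^{-\Omega(n)}$, each gadget remains
connected when $K$ is removed, and each vertex of $K$ has a neighbor outside
$K$. Then $G$ is connected. The extra bit in $F_x$ ensures that $S'_u$ is
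nonempty, and likewise $S'_v$, so $G'$ is connected too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Fix the random string. This gives a deterministic algorithm that never
rejects a connected $K_p$-free graph. By Lemma~\ref{lem:alter}, with
probability $1-O(\sqrt{b/n})$ both gadgets 1 and 2 have connected invisible
alterations. Every vertex lies outside at least one of these two gadgets, so
its view in $G$ equals its view in a connected $K_p$-free graph, and it does
not reject. Averaging over the random string, the algorithm succeeds on $G$
with probability $O(\sqrt{b/n})$. This remains true after conditioning on
$G$ being connected, and $G$ always contains the clique $K$.
\end{proof}

\section{Listing in Three Rounds with Sublinear Bandwidth}\label{sec:three}

In this section we prove Theorem~\ref{thm:three}. Set $\rho=n^{1/(5p)}$,
$B=n/\rho$, and
\[
    c_1=\rho^3,\qquad c_2=\frac n{\rho^2},\qquad c_3=\frac n{\rho^8},\qquad
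    \eta_1=\frac{c_2}4,\qquad \eta_2=\eta_3=\frac B{2p}.
\]
Note that $c_1\le c_3\le c_2$. Three procedures run in parallel. The first
is Lemma~\ref{lem:search}, which leaves only cliques whose vertices all have
degree greater than $B$. The second exposes unusual edges, and the third
forwards random edges.

\subsection{Exposing Edges}

Using shared randomness, let $Y$ contain each vertex independently with
probability $1/\rho$. A pair $(w,y)$ is \emph{$i$-light} if
$|N(w)\cap N(y)\cap Y|<c_i/\rho$. By Lemma~\ref{lem:chernoff}, w.h.p.\
$|Y|\le2B$, every $i$-light pair has codegree at most $2c_i$, and every
pair that is not $i$-light has codegree at least $c_i/2$. Fix such a set $Y$.

\begin{definition}[Exceptional Neighbors, Exposed Edges]\label{def:expose}
For $i\in\{1,2,3\}$, let $\Exc_i(v)$ be the set of $w\in N(v)$ such that
$(w,y)$ is $i$-light for more than $\eta_i$ vertices $y\in N(v)$. A vertex
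$v$ is \emph{good} if $|\Exc_1(v)|\le\rho^6$ and $|\Exc_3(v)|\le B$. A vertex
$v$ \emph{exposes} an incident edge $uv$ if at least one of the following
holds:
\begin{enumerate}
\item $u$ is not good;
\item $v\in\Exc_2(u)$;
\item $u$ and $v$ are good and $\Exc_3(u)\cap\Exc_1(v)\ne\emptyset$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:expose}
In three rounds with bandwidth $\tO(B)$, every vertex can send the edges
that it exposes to all of its neighbors.
\end{lemma}
\begin{proof}
Fix $w$. There are at most $2nc_i$ walks $(w,v,y)$ for which $(w,y)$ is
$i$-light. Hence $w\in\Exc_i(v)$ for at most $2nc_i/\eta_i$ vertices $v$.
For $i=1,2,3$, this bound equals
\[
    8\rho^5,\qquad 4pB,\qquad 4pB/\rho^6,
\]
respectively. So the number of vertices that are not good is at most
$8n/\rho+4pn/\rho^6=O(B)$. Also, a vertex exposes at most $4pB$ edges by
Condition 2, and at most $\rho^6\cdot4pB/\rho^6$ by Condition 3. In total,
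it exposes $O(B)$ edges.

In round 1, every vertex $w$ sends $N(w)\cap Y$ to its neighbors, after
which every $v$ knows its three sets $\Exc_i(v)$. In round 2, every $u$
tells each neighbor $v$ whether $u$ is good and whether $v\in\Exc_2(u)$. If
$u$ is good, it also sends $\Exc_3(u)$. Each vertex now knows which edges it
exposes, and sends them in round 3.
\end{proof}

\subsection{Forwarding Random Edges}

We draw further sets from the shared randomness, with all choices
independent. For each vertex $z$ and each $i\in\{1,2,3\}$, let $F_i(z)$
contain each pair of vertices with probability $L/c_i$. Let $X_z$ contain
each vertex with probability $q=\rho^{-9/2}$. Every vertex $y$ sends the
following to each neighbor $z$.
\begin{enumerate}
\item In round 1, its incident edges that lie in $F_1(z)\cup F_3(z)$.
\item In round 2, the edges it knows that lie in $F_1(y)\cap F_2(z)$.
\item In round 3, the edges it knows that lie in $F_2(y)\cup F_3(y)$ and
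have both endpoints in $X_z$.
\end{enumerate}
W.h.p., the numbers of \emph{pairs} that meet these conditions are
$\tO(n/c_1)$, $\tO(n^2/(c_1c_2))$, and $\tO(q^2n^2/c_3)$, respectively. All
three are $\tO(B)$.

\begin{lemma}\label{lem:forward}
W.h.p., every vertex $z$ learns every edge $e\subseteq X_z$ that has an
endpoint $w$ with one of the following properties:
\begin{enumerate}
\item[(a)] $w$ and $z$ have codegree at least $c_3/2$;
\item[(b)] at least $c_2/4$ neighbors of $z$ have codegree at least $c_1/2$
with $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), except with probability $e^{-L/2}$, some common neighbor $y$
has $e\in F_3(y)$. It receives $e$ in round 1 and sends it to $z$ in round 3.
In case (b), except with probability $e^{-L/4}$, one of the given neighbors
$y$ has $e\in F_2(y)$. Except with probability $e^{-L/2}$, some common
neighbor $x$ of $w$ and $y$ has $e\in F_1(x)$. Then $e$ travels along
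$w,x,y,z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The bandwidth is $\tO(B)$, as required. Let $K$ be a $p$-clique whose
vertices have degree greater than $B$. If each edge of $K$ is exposed by one
of its endpoints, then every vertex of $K$ lists $K$, by
Lemma~\ref{lem:expose}. Otherwise, let $uv$ be an edge of $K$ that neither
endpoint exposes. Then $u$ and $v$ are good, $v\notin\Exc_2(u)$, and no
vertex of $W=(K\setminus\{u\})\cap\Exc_1(v)$ belongs to $\Exc_3(u)$.

Let $Z$ be the set of $z\in N(u)$ such that $(v,z)$ is not $2$-light and no
pair $(w,z)$ with $w\in W$ is $3$-light. Then
$|Z|\ge B-p\cdot B/(2p)=B/2$. The set $Z$ depends only on $G$, $Y$, and $K$
with its chosen edge, and
\[
    |Z|\,q^p\ge\tfrac12\rho^{5p-1-9p/2}\ge\rho/2\ge L.
\]
Hence w.h.p.\ some $z\in Z$ has $K\subseteq X_z$.

Each edge of $K$ has an endpoint $w\ne u$. If $w=v$ or $w\in W$, then
property (a) of Lemma~\ref{lem:forward} holds. Otherwise
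$w\in N(v)\setminus\Exc_1(v)$. In this case, of the at least $c_2/2$ common
neighbors $y$ of $v$ and $z$, at most $\eta_1=c_2/4$ form a $1$-light pair
$(w,y)$, so property (b) holds. Thus $z$ learns all edges of $K$.
\end{proof}

\section{Approaching Bandwidth
\texorpdfstring{$n^{1-2/p}$}{n\textasciicircum(1-2/p)}}\label{sec:many}

An algorithm \emph{settles} an edge if both endpoints mark the edge and all
copies of $K_p$ that contain it are listed. Theorem~\ref{thm:many} follows
by repeating a phase that settles most edges.

\begin{lemma}\label{lem:phase}
Let $p\ge4$ be a constant, and suppose that the vertices know a parameter
$s\ge2$ and an upper bound $m$ on the number of edges. Then, w.h.p., all but
$O(m\log^2n/s)$ edges can be settled in $O(1)$ rounds with bandwidth
$\tO(s^7n^{1-2/p})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Apply Lemma~\ref{lem:phase} $k$ times, starting with $m=n^2/2$ and deleting
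the settled edges after each application. Take $s=C'n^{2/k}\log^2n$ for a
constant $C'$ so large that each application divides $m$ by $n^{2/k}$. No
edge survives. A clique stays intact until the first phase that settles one
of its edges, and that phase lists it.
\end{proof}

The rest of the section proves Lemma~\ref{lem:phase}. We now set
\[
    q=n^{-1/p},\qquad B=\lceil s^6Ln^{1-2/p}\rceil.
\]
Lemma~\ref{lem:search} lists all cliques with a vertex of degree at most
$B$, and so settles all edges at such vertices. We may therefore assume that
$B<n$. We call the vertices of degree greater than $B$ \emph{sources}, and
consider only cliques of sources.

The algorithm runs in parallel for all powers of two $d$ and $D$ with
$\max\{B,m/(sn)\}\le d\le D<2n$. Fix such a pair. Let $U$ be the set of
vertices with degree in $(D/2,D]$. Let $A$ be the set of vertices with
degree in $(d/2,d]$ that have at least $d/s$ neighbors in $U$. Then
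$|A|\le4m/d$ and $|U|\le4m/D$. Let $H$ be the bipartite graph of the pairs
$(v,u)\in A\times U$ that are edges of $G$. A vertex in both $A$ and $U$
plays its two roles separately. Two rounds suffice for each vertex to learn
its neighbors in $H$.

\subsection{Finding Helpers}

For each edge $(v,u)$ of $H$, vertex $u$ forms a set $T(v,u)$ that contains
each of its $H$-neighbors independently with probability $B/D$, and sends
this set to $v$. For $z\in T(v,u)$, we call the walk $(v,u,z)$ a
\emph{route}. W.h.p., each edge of $H$ is the first edge of at most $2B$
routes and the second edge of at most $2B$ routes. Let $c(v,z)$ be the
number of routes from $v$ to $z$.

\begin{definition}[Narrow Edges, Wide Vertices]
A vertex $z$ is \emph{frequent} for $v$ if $c(v,z)\ge qd$, and \emph{rare}
for $v$ if $qd/B\le c(v,z)<qd$. An edge $(v,u)$ of $H$ is \emph{narrow} if
at least $B/(4s)$ vertices of $T(v,u)$ are frequent for $v$. A vertex
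$v\in A$ is \emph{wide} if at least $dB/(8s^2)$ routes from $v$ end at
vertices that are rare for $v$.
\end{definition}

\begin{lemma}\label{lem:dichotomy}
W.h.p., for all but $8m/s$ edges $(v,u)$ of $H$, the edge is narrow or $v$
is wide. Moreover, if $qD>64sB$, then w.h.p.\ no edge is narrow.
\end{lemma}
\begin{proof}
At most $|U|D/s\le4m/s$ edges $(v,u)$ have $\deg_H(u)<D/s$. All other edges
have $|T(v,u)|\ge B/(2s)$, w.h.p. Suppose that at least $d/s$ of these other
edges at $v$ are not narrow. Then at least $dB/(4s^2)$ routes from $v$ end
at vertices that are not frequent. Since $B^2\ge8s^2n$, at most
$nqd/B\le dB/(8s^2)$ routes end at vertices that are neither frequent nor
rare, so $v$ is wide. Hence vertices that are not wide account for at most
$|A|d/s\le4m/s$ further exceptions.

For the second claim, fix $(v,u)$ and reveal all sets other than $T(v,u)$.
W.h.p.\ they give at most $2dB$ routes from $v$. Only a vertex at which at
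least $qd-1\ge qd/2$ of these routes end can become frequent, and there are
at most $4B/q$ such vertices. The expected number of them in $T(v,u)$ is at
most $4B^2/(qD)<B/(16s)$, so Lemma~\ref{lem:chernoff} applies.
\end{proof}

\subsection{Spreading Edges by Random Walks}

Each source $w$ \emph{injects} $B$ tokens at each of its neighbors in $A$
and in $U$. A token carries the name $w$ and an independent, uniformly random
edge of $G$ at $w$. Tokens move independently of their contents, of one
another, and of the routes. In a step, a token in $A$ moves to each
$H$-neighbor with probability $1/d$, and a token in $U$ moves to each
$H$-neighbor with probability $1/D$. With the remaining probability, it is
discarded. A token injected in $A$ makes three steps and a token injected in
$U$ makes two, so a surviving token ends in $U$.

Degrees in $G$ are at most $d$ in $A$ and at most $D$ in $U$. By induction,
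in each step an edge therefore carries at most $B$ tokens of each of the two
kinds in expectation, and $O(B)$ tokens w.h.p. Define
\begin{equation}\label{eq:theta}
    \theta_w=\Bigl\lceil\frac{sL\deg(w)}d\Bigr\rceil,
    \qquad\text{so that}\qquad
    \sum_w\theta_w\le n+\frac{2sLm}d\le3s^2Ln.
\end{equation}

\begin{definition}[Stocked and Served Vertices]
A vertex $y\in U$ is \emph{stocked} with $w$ if at least $\theta_w$ tokens
of $w$ end at $y$. In this case it \emph{keeps} exactly $\theta_w$ of them,
chosen without regard to the edges they carry, and otherwise it keeps none.
A vertex $z\in A$ is \emph{served} by $w$ if at least $d/(2s)$ of its
$H$-neighbors are stocked with $w$.
\end{definition}

To find out where the spreading has worked, we repeat it with an independent
batch of \emph{test tokens}. A test token \emph{fails} if it completes its
steps and ends at a vertex that is not stocked with its source. Failed tokens
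retrace their steps. Let $\gamma=1/(128ps^3)$. For $x$ in $A$ or $U$, let
$\Exc(x)$ be the set of sources $w$ such that more than $\gamma B$ of the
test tokens that $w$ injected at $x$ fail. In this section, $x$ is
\emph{good} if $|\Exc(x)|\le n^{2/p}$.

\begin{lemma}\label{lem:good}
W.h.p., only $O(m/s)$ edges of $H$ have an endpoint that is not good.
\end{lemma}
\begin{proof}
Fix a source $w$ and $y\in U$. The number of tokens of $w$ that end at $y$
has the same mean in both batches. If this mean is at least $2\theta_w+L$,
then w.h.p.\ $y$ is stocked with $w$. Otherwise, w.h.p.\ $O(\theta_w+L)$
test tokens of $w$ end at $y$. By~\eqref{eq:theta}, $O(|U|s^2Ln)$ test
tokens fail in total. A vertex that is not good accounts for more than
$\gamma Bn^{2/p}=\Omega(s^3Ln)$ of them. So there are $O(|U|/s)$ such
vertices, each of degree at most $D$.
\end{proof}

\begin{lemma}\label{lem:served}
W.h.p., the following holds for every $x$ in $A$ or $U$ and every source
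$w\in N(x)\setminus\Exc(x)$.
\begin{enumerate}
\item If $x\in A$, then at most $dB/(16ps^2)$ routes from $x$ end at
vertices not served by $w$.
\item If $x\in U$, then each set $T(v,x)$ contains at most $B/(16ps^2)$
vertices not served by $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the first batch. If a test token injected by $w$ at $x$ fails with
probability at least $2\gamma$, then w.h.p.\ $w\in\Exc(x)$. It thus suffices
to consider pairs $(w,x)$ for which this probability is below $2\gamma$.

A vertex $z\in A$ that is not served by $w$ has at least $d/(2s)$
$H$-neighbors that are not stocked with $w$. A test token that makes its
last step from $z$ therefore fails with probability at least $1/(2s)$. So
the probability that the token is at such a vertex before its last step is
at most $4s\gamma=1/(32ps^2)$. If $x\in A$, this means that at most
$dD/(32ps^2)$ walks $(x,u,z)$ in $H$ end at a vertex not served by $w$. If
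$x\in U$, it means that at most $D/(32ps^2)$ $H$-neighbors of $x$ are not
served by $w$. Each walk $(v,u,z)$ is a route independently with probability
$B/D$, so both claims follow from Lemma~\ref{lem:chernoff}.
\end{proof}

\subsection{Listing the Cliques}

Using Lemma~\ref{lem:search}, each good vertex $x$ learns all edges between
$\Exc(x)$ and $N(x)$. This is affordable because $n^{2/p}\le B$. For each
$z\in A$, let $X_z$ be a fresh shared random set that contains each vertex
independently with probability $q$.

The \emph{packet} of $x$ for $z$ consists of the edges from $x$ into $X_z$.
If $p\ge5$ and $x$ is good, it also contains the edges inside
$\Exc(x)\cap X_z$. W.h.p., this second part has $O(n^{2/p})$ edges, and
$n^{2/p}\le qB$ for $p\ge5$. Hence w.h.p.\ a packet has $O(qd)$ edges if
$x\in A$, and $O(qD)$ edges if $x\in U$. The vertices now do the following.
\begin{enumerate}
\item Each $v\in A$ \emph{selects} every frequent $z$, and selects every
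rare $z$ independently with probability $c(v,z)/(qd)$. It sends each
selected $z$ its packet, split evenly among the $c(v,z)$ routes.
\item If $qD\le64sB$, each $u\in U$ sends to each $H$-neighbor $z$ its
packet for $z$, and the edge $vu$ for every route $(v,u,z)$.
\item Each $y\in U$ sends to each $H$-neighbor $z$ the tokens that it keeps
whose edges lie inside $X_z$.
\end{enumerate}

\begin{lemma}\label{lem:load}
W.h.p., Steps 1--3 take $O(1)$ rounds with bandwidth $\tO(sB)$.
\end{lemma}
\begin{proof}
In Step 1, a route to a frequent vertex carries $O(1)$ edges. A route from
$v$ to a rare vertex $z$ carries $O(qd/c(v,z))=O(B)$ edges with probability
$c(v,z)/(qd)$, and nothing otherwise. The at most $2B$ routes with a given
first edge, or with a given second edge, have distinct pairs $(v,z)$, so
their selections are independent. Their total load has mean $O(B)$ and is
$O(BL)$ w.h.p. A message in Step 2 has $O(qD+B)=O(sB)$ edges.

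For Step 3, note that $\theta_w\le2sLn/B$ and $qB\ge L$. By~\eqref{eq:theta}
and Lemma~\ref{lem:chernoff}, w.h.p.\
$\sum_{w\in X_z}\theta_w=O(qs^2Ln)$, and every source $w$ has at most
$2q\deg(w)$ neighbors in $X_z$. Given such a set $X_z$, the kept tokens of
the sources in $X_z$ are sent independently, each with probability at most
$2q$, and no other token is sent. So w.h.p.\ $y$ sends $O(q^2s^2Ln)=O(B)$
tokens to $z$.
\end{proof}

An edge $(v,u)$ of $H$ is \emph{marked} if both endpoints are good and, in
addition, the edge is narrow or $v$ is wide. The endpoints can determine
this in one more round.

\begin{lemma}\label{lem:cover}
W.h.p., every $p$-clique of sources that contains a marked edge is listed.
\end{lemma}
\begin{proof}
Fix the routes and the movements of all tokens so that
Lemmas~\ref{lem:dichotomy} and~\ref{lem:served} hold. This determines the
marked edges, and leaves the contents of the tokens, the sets $X_z$, and the
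selections random. If $z$ is served by $w$, then its $H$-neighbors keep at
least $\theta_wd/(2s)\ge L\deg(w)/2$ tokens of $w$. W.h.p., these include
every edge at $w$, for all such pairs $(z,w)$.

Let $K$ be a $p$-clique of sources with a marked edge $(v,u)$. If $v$ is
wide, let $x=v$ and $K'=K\setminus\{v\}$. Otherwise the edge is narrow, and
we let $x=u$ and $K'=K\setminus\{u,v\}$. If $p=4$ and
$|K\cap\Exc(x)|\ge2$, then every edge of $K$ is incident to $x$ or to
$\Exc(x)$, so $x$ itself lists $K$. Assume that this is not the case. Call
$z$ \emph{ready} if it is served by every vertex of $K'\setminus\Exc(x)$.

A ready vertex $z$ with $K'\subseteq X_z$ that receives the packet of $x$
learns all edges inside $K'$. Indeed, an edge with an endpoint outside
$\Exc(x)$ arrives in Step 3. An edge with both endpoints in $\Exc(x)$ can
only exist if $p\ge5$, and then it is in the packet. It remains to find such
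a vertex $z$ that also learns the other edges of $K$.

\paragraph{Wide case.}
By Lemma~\ref{lem:served}, at least $dB/(8s^2)-dB/(16s^2)=dB/(16s^2)$ routes
from $v$ end at rare, ready vertices. Each such vertex $z$ is selected by
$v$ and has $K'\subseteq X_z$ with probability $q^{p-1}c(v,z)/(qd)$,
independently of the others. These probabilities sum to at least
$Bq^{p-2}/(16s^2)\ge L$, so w.h.p.\ one of the events occurs. The packet of
$v$ contains all edges from $v$ to $K'$, and so $z$ lists $K$.

\paragraph{Narrow case.}
By Lemma~\ref{lem:dichotomy}, Step 2 is executed. By
Lemma~\ref{lem:served}, at least $B/(4s)-B/(16s^2)\ge B/(8s)$ vertices of
$T(v,u)$ are ready and frequent for $v$. Each of them receives the packet of
$v$ in Step 1, and the packet of $u$ and the edge $vu$ in Step 2. Each has
$K'\subseteq X_z$ independently with probability $q^{p-2}$. Since
$Bq^{p-2}/(8s)\ge L$, w.h.p.\ one of them lists $K$.
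\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
There are $O(\log^2n)$ pairs $(d,D)$. By Lemma~\ref{lem:load} and the
earlier bounds on routes and tokens, the phase takes $O(1)$ rounds with
bandwidth $\tO(sB)=\tO(s^7n^{1-2/p})$. By Lemmas~\ref{lem:search}
and~\ref{lem:cover}, all marked edges are settled.

It remains to count the unmarked edges between sources. At most $m/s$ edges
have an endpoint of degree at most $m/(sn)$. Every other such edge can be
written as $vu$ with $\deg(v)\in(d/2,d]$ and $\deg(u)\in(D/2,D]$ for one of
our pairs $(d,D)$. For each pair, at most $(4m/d)(d/s)=4m/s$ of these edges
have $v\notin A$. The rest belong to $H$, and by Lemmas~\ref{lem:dichotomy}
and~\ref{lem:good}, all but $O(m/s)$ of them are marked.
\end{proof}

\end{document}
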